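\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\len}{\operatorname{len}}

\title{$(1+\eps)$-Approximate Undirected Shortest Paths\\ in $O(\log\log n)$ Rounds of Heterogeneous MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{single-source shortest path (SSSP) oracles} for undirected graphs with $n$ vertices, $m$ edges and polynomially bounded positive integer weights. We work in the heterogeneous Massively Parallel Computation (MPC) model, which has one large machine of near-linear memory and many small machines of memory $\Theta(n^\gamma)$.

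For all constants $\eps,c,\gamma\in(0,1]$, we give a randomised algorithm that builds a $(1+\eps)$-approximate SSSP oracle in $O(\log\log n)$ rounds with $\tilde O(m+n^{1+c})$ total memory. A query takes $O(1)$ rounds and runs on the small machines alone. For $c=\gamma$, Chang and Quek (2026) obtained stretch $O(1/\gamma^2)$ in $O(\log^2\log n)$ rounds, so both the stretch and the preprocessing time improve at the same memory. Moreover, our large machine is used at most once and may have sublinear memory: with $L$ words, $n^\gamma\le L\le n$, preprocessing takes $O(\log(n/L)+\log\log n)$ rounds.

The main new tool applies to sparse graphs in which paths of $O(1)$ edges approximate all distances within a constant factor. On such graphs, small machines compute in $O(1)$ rounds $(1+\eps)$-approximate distances from a source that also obey the triangle inequality on every edge, up to a factor of $1+\eps$.
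\end{abstract}

\tableofcontents

\section{Introduction}

How many rounds of communication does it take to find shortest paths in a graph that is spread over many machines? We consider this question in the \emph{Massively Parallel Computation (MPC)} model~\cite{KSV10}.

\paragraph{The MPC Model.} The input is an undirected graph $G=(V,E)$ with $V=\{1,\dots,n\}$, $|E|=m$, and positive integer weights bounded by $\poly(n)$. Its edges start out on arbitrary machines. Memory is counted in words of $O(\log n)$ bits. In a round, each machine performs a polynomial-time computation and then sends and receives no more words than it can store. Machines have $\tilde\Theta(n)$ words in the \emph{near-linear} regime and $\Theta(n^\gamma)$ words, for a constant $\gamma<1$, in the \emph{sublinear} regime.

\paragraph{SSSP Oracles.} An \emph{$a$-approximate SSSP oracle} is a distributed data structure that takes a source $s$ and returns, for every $v\in V$, a number between $d_G(s,v)$ and $a\cdot d_G(s,v)$. We want queries to take $O(1)$ rounds, and we want the stretch $a$ and the number of preprocessing rounds to be small. As in~\cite{DM24,CQ26}, the total memory is $\tilde O(m+n^{1+c})$ for a small constant $c>0$.

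\paragraph{The Heterogeneous MPC Model.} By the 1-vs-2-cycles conjecture, sublinear machines need $\Omega(\log n)$ rounds to decide connectivity, and hence to approximate distances. Fischer, Horowitz and Oshman~\cite{FHO22} therefore proposed the \emph{heterogeneous} regime, which adds one \emph{large machine} $M^*$ of memory $\tilde\Theta(n)$ to the \emph{small machines} of memory $\Theta(n^\gamma)$. Building on~\cite{DFKL21}, they obtained stretch $O(\log n)$ in $O(1)$ rounds.

For unweighted graphs, Dory and Matar~\cite{DM24} built constant-stretch distance oracles in $\poly(\log\log n)$ rounds. They also reached stretch $1+\eps$, at a cost of $\poly(\log\log n)$ rounds per source and $\tilde O((m+n^{1+c})n^c)$ total memory. Chang and Quek~\cite{CQ26} recently handled weighted graphs. Their SSSP oracle has stretch $O(1/\gamma^2)$, uses $\tilde O(m+n^{1+\gamma})$ total memory and is built in $O(\log^2\log n)$ rounds. They reach $O(\log\log n)$ rounds when all machines are near-linear.

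\begin{question}
With a single large machine, can a $(1+\eps)$-approximate SSSP oracle for weighted graphs be built in $O(\log\log n)$ rounds, keeping $O(1)$-round queries and $\tilde O(m+n^{1+c})$ total memory?
\end{question}

\subsection{Our Contributions}

We show that it can. Below, \emph{w.h.p.} means with probability $1-1/\poly(n)$.

\begin{theorem}[SSSP Oracles in Heterogeneous MPC]\label{thm:main}
Fix constants $\eps,c,\gamma\in(0,1]$, and let $G$ be an undirected graph with polynomially bounded positive integer weights. A randomised heterogeneous MPC algorithm with $\tilde O(m+n^{1+c})$ total memory builds, w.h.p., a $(1+\eps)$-approximate SSSP oracle for $G$ in $O(\log\log n)$ rounds. The small machines alone then answer each query in $O(1)$ rounds.
\end{theorem}

With $c=\gamma$, this improves both the stretch and the preprocessing time of~\cite[Theorem~2]{CQ26}. Near-linear machines can run the same algorithm, so it also lowers the stretch in~\cite[Theorem~1]{CQ26} from $O(1/c^2)$ to $1+\eps$. Table~\ref{tab} compares the heterogeneous results.

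\begin{table}[h]
\centering\small
\begin{tabular}{llllll}
\hline
 & Weighted & Stretch & Preprocessing & Query & Total memory\\
\hline
\cite{FHO22} & yes & $O(\log n)$ & $O(1)$ & $O(1)$ & $\tilde O(m+n)$\\
\cite{DM24} & no & $1+\eps$ & none & $\poly(\log\log n)$ & $\tilde O((m+n^{1+c})n^c)$\\
\cite{CQ26} & yes & $O(1/\gamma^2)$ & $O(\log^2\log n)$ & $O(1)$ & $\tilde O(m+n^{1+\gamma})$\\
Theorem~\ref{thm:main} & yes & $1+\eps$ & $O(\log\log n)$ & $O(1)$ & $\tilde O(m+n^{1+c})$\\
\hline
\end{tabular}
\caption{SSSP oracles in the heterogeneous MPC model.}\label{tab}
\end{table}

Theorem~\ref{thm:main} is the case $L=n$ of a trade-off between rounds and the memory of the large machine.

\begin{theorem}[A Smaller Large Machine]\label{thm:tradeoff}
In the setting of Theorem~\ref{thm:main}, suppose that $M^*$ has only $\Theta(L)$ words, where $n^\gamma\le L\le n$. Then the oracle can be built w.h.p.\ in $O(\log(n/L)+\log\log n)$ rounds, with the same stretch, total memory and query guarantees. The machine $M^*$ receives messages in at most one round and sends messages in at most one round.
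\end{theorem}

Thus $L=n/\log^{O(1)}n$ is enough for $O(\log\log n)$ rounds, and $L=n^{1-o(1)}$ is enough for $o(\log n)$ rounds. The second statement is best possible under the 1-vs-2-cycles conjecture, because for $L\le n^{1-\Omega(1)}$ all machines are sublinear.

We note the following limitations. The constants hidden in our round bounds are as large as $(1/(\eps\delta))^{O(1/\delta)}$, where $\delta=\min\{c,\gamma\}/3$. Unlike the oracle of~\cite{CQ26}, ours reads the edges of $G$ during a query, and we do not treat path reporting. We also do not prove that $\Omega(\log\log n)$ rounds are necessary; Appendix~\ref{app:barrier} shows only what a faster algorithm would imply.

\subsection{Related Work}

\paragraph{Sublinear MPC.} For weighted graphs, stretch $1+\eps$ is achievable in polylogarithmically many rounds by simulating parallel algorithms~\cite{ASZ20,Li20}. Dinitz and Nazari~\cite{DN19} build distance sketches in polylogarithmically many rounds. Biswas et al.~\cite{BDG21} compute very sparse spanners in $O(\log\log n)$ rounds, and we use their algorithm.

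\paragraph{Congested Clique and Derandomisation.} Bui et al.~\cite{BCC24} compute constant-factor approximations of all weighted distances in $O(\log\log\log n)$ rounds of the congested clique, which corresponds to $n$ machines of linear memory. Cho et al.~\cite{CDMV26} derandomise this algorithm and those of~\cite{DM24}.

\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation and collects known tools. Section~\ref{sec:overview} states three building blocks, and Section~\ref{sec:oracle} derives the theorems from them. Sections~\ref{sec:crude}, \ref{sec:reduce} and~\ref{sec:smooth} prove the building blocks.

\section{Preliminaries}\label{sec:prelim}

We assume that $n$ is larger than a suitable constant, and we fix
\[
\delta=\min\{c,\gamma\}/3,\qquad k=\lceil n^\delta\rceil,\qquad \ell=\lceil 2/\delta\rceil .
\]
A small machine can hold $O(k^2)$ words, and $\tilde O(nk^2)\subseteq O(n^{1+c})$. Everything runs on small machines unless $M^*$ is mentioned.

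\subsection{Graph Notations}

For a weighted graph $F$, we write $\omega_F$ for its edge weights, $d_F$ for its distances, and $d_F^{(b)}(u,v)$ for the least length of a $u$--$v$ walk with at most $b$ edges. We set $\omega_F(v,v)=0$, and $\omega_F=\infty$ on non-edges. Of several parallel edges we keep the lightest. A graph on $V$ is \emph{sparse} if it has $\tilde O(nk)$ edges, with positive integer weights bounded by $\poly(n)$.

\paragraph{Lists.} For a function $\varphi$ on a set of vertices, $y'$ \emph{precedes} $y$ if $(\varphi(y'),y')$ is lexicographically smaller than $(\varphi(y),y)$. The list $\Top_j(\varphi)$ holds the first $j$ vertices of finite value, or all of them if there are fewer, together with their values. We often use the following immediate fact:
\begin{equation}\label{eq:top}
\text{if $\psi\ge\varphi$ everywhere and $\psi=\varphi$ on $\Top_j(\varphi)$, then $\Top_j(\psi)=\Top_j(\varphi)$.}
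\end{equation}

\subsection{Distance-Preserving Structures}

A \emph{$\sigma$-spanner} of $G$ is a spanning subgraph $S$ with $d_S\le\sigma d_G$. An \emph{$a$-stretch $b$-hopbound emulator} of $G$ is a weighted graph $H$ on $V$ with $d_G\le d_H\le d_H^{(b)}\le a\,d_G$.

\begin{definition}[Shallow Graphs]
A graph $F$ is \emph{$(a,b)$-shallow} if it is connected and $d_F^{(b)}\le a\,d_F$.
\end{definition}

\begin{claim}\label{clm:shallow}
Let $H$ be an $a$-stretch $b$-hopbound emulator of a connected graph $G$, and let $E'\subseteq E$. Then $F=H\cup E'$ is $(a,b)$-shallow and $d_F\ge d_G$.
\end{claim}
\begin{proof}
Every edge $\{u,v\}$ of $F$ weighs at least $d_G(u,v)$, so $d_F\ge d_G$. Hence $d_F^{(b)}\le d_H^{(b)}\le a\,d_G\le a\,d_F$.
\end{proof}

\subsection{Useful Tools}

Sorting, prefix sums, minima by key and broadcast take $O(1)$ rounds~\cite{GSZ11,DN19}. So does the following \emph{look-up}~\cite[Appendix~A]{CQ26}: if each vertex owns a record of $O(j)$ words, $j\le k$, and there are $R$ requests for records, then each request receives its own copy, using $O((n+R)j)$ total memory.

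\begin{lemma}[Spanners {\cite[Theorem~1.1 with $t=1$]{BDG21}}]\label{lem:spanner}
Given a weighted graph with $N$ vertices and $M$ edges and a parameter $r\ge2$, machines with $O(N^\gamma)$ words each and $\tilde O(M)$ words in total compute, w.h.p.\ and in $O(\log r)$ rounds, an $O(r^{\log_23})$-spanner with $O(N^{1+1/r}\log r)$ edges.
\end{lemma}

\begin{lemma}[Two-Hop Emulators~\cite{TZ05}]\label{lem:tz}
For $r\ge1$, every connected weighted graph with $N$ vertices has a $(2r-1)$-stretch $2$-hopbound emulator with $O(rN^{1+1/r})$ edges. A sequential algorithm finds one w.h.p.\ in polynomial time, using space linear in the input plus this size bound.
\end{lemma}

This emulator joins each vertex to its pivots and its bunch in the Thorup--Zwick distance oracle. The next two lemmas are versions of source detection~\cite{LP13} and of filtered graph exponentiation~\cite{CDKL21,BCC24,CQ26}. Appendix~\ref{app:lists} proves them in the form we need.

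\begin{lemma}[Source Detection]\label{lem:detect}
Given a sparse graph $F$, a set $A\subseteq V$ and $b\ge 1$, the lists $\Top_k(d_F^{(b)}(v,\cdot)|_A)$ for all $v\in V$ can be computed in $O(b)$ rounds with $\tilde O(nk^2)$ total memory.
\end{lemma}

\begin{lemma}[Exponentiation]\label{lem:double}
Let $A\subseteq V$, and let $w:A\times A\to[0,\infty]$ vanish exactly on the diagonal. It need not be symmetric. Let $w^{(h)}$ be its $h$-hop distance function, where $h\ge2$ is a power of two, and let $j\le k$. From the lists $\Top_j(w(x,\cdot))$, $x\in A$, all lists $\Top_j(w^{(h)}(x,\cdot))$ can be computed in $O(\log h)$ rounds with $O(nk^2)$ total memory, provided each value fits in $O(1)$ words.
\end{lemma}

\begin{lemma}[Hitting Sets]\label{lem:hit}
Fix at most $n$ subsets of $A$, each of size $j$, where $15\ln n\le j\le|A|$. Sample each element of $A$ independently with probability $15\ln n/j$. With probability $1-O(n^{-5})$, the sample meets every subset and has at most $30|A|\ln n/j$ elements.
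\end{lemma}
\begin{proof}
Each subset is missed with probability at most $n^{-15}$. The expected size is at least $15\ln n$, so by a Chernoff bound the size exceeds twice its mean with probability at most $n^{-5}$.
\end{proof}

For $j=k$ the sample has at most $|A|/\sqrt k$ elements, even after we add one more vertex. Starting from $V$, fewer than $\ell$ successive samplings therefore leave at most $k$ vertices.

\subsection{A Connectivity Assumption}\label{sec:conn}

We use the reduction of~\cite{CQ26}. Let $W_0$ bound the input weights, and join vertex $1$ to each of its non-neighbours by an edge of weight $2nW_0$. Distances inside a component do not change and are below $nW_0$. Distances between components become at least $2nW_0$. As $\eps\le1$, we may report $\infty$ exactly when a $(1+\eps)$-approximation is at least $2nW_0$.

From now on, vertex $1$ is adjacent to all other vertices and $W\le\poly(n)$ bounds all weights. In particular $d_G\le 2W$. We also fix a sparse $\sigma$-spanner $S$ of $G$ with $\sigma=O(1)$. Lemma~\ref{lem:spanner} with $r=\lceil1/\delta\rceil$ gives one in $O(1)$ rounds.

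\section{Technical Overview}\label{sec:overview}

\subsection{Building Blocks}

The first building block is the only one that uses the large machine. Its stretch is poor, but its hopbound is constant.

\begin{lemma}[Crude Emulator]\label{lem:crude}
In the model of Theorem~\ref{thm:tradeoff}, we can compute w.h.p., in $O(\log(n/L)+\log\log n)$ rounds, a sparse $a$-stretch $4$-hopbound emulator of $G$ with $\log a=O(\log(n/L)+\log\log n)$. The machine $M^*$ receives in at most one round and sends in at most one round.
\end{lemma}

The second turns poor stretch into stretch close to $1$. Its round bound depends on $n$ only through $a$.

\begin{lemma}[Stretch Reduction]\label{lem:reduce}
Fix constants $b\ge1$ and $\xi\in(0,1]$. Given a sparse $(a,b)$-shallow graph $F$ with $a\le\poly(n)$, we can compute a sparse graph $F'\supseteq F$ that has $d_{F'}=d_F$ and is $(1+\xi,\beta)$-shallow, for a constant $\beta$. This takes $O(1+\log a)$ rounds and $\tilde O(nk^2)$ total memory, and fails with probability $O(n^{-5})$.
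\end{lemma}

The third computes \emph{smooth} distances in the sense of Rozho\v{n} et al.~\cite{RHM23}.

\begin{definition}[Smooth Functions]
Let $d$ be a metric on $V$ and let $s\in A\subseteq V$. A function $\pi:A\to\mathbb R$ is \emph{$\lambda$-smooth} for $d$ and $s$ if $\pi(s)=0$ and, for all $u,v\in A$,
\[
\pi(v)\ge d(s,v)\qquad\text{and}\qquad|\pi(u)-\pi(v)|\le\lambda\,d(u,v).
\]
\end{definition}

Taking $u=s$ shows that $\pi(v)$ is a $\lambda$-approximation of $d(s,v)$. Smoothness is stronger than that: approximate distances can differ greatly across a light edge far from $s$.

\begin{lemma}[Smooth Distances]\label{lem:smooth}
Fix constants $a,b\ge1$ and $\xi\in(0,1]$. Given a sparse $(a,b)$-shallow graph $F$ and a vertex $s$, we can compute a function $\pi$ on $V$ that is $(1+\xi)$-smooth for $d_F$ and $s$. This takes $O(1)$ rounds and $\tilde O(nk^2)$ total memory, and fails with probability $O(n^{-5})$. All values of $\pi$ are multiples of $1/Q$, for an integer $Q$ that depends only on $\xi$ and $\delta$.
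\end{lemma}

\subsection{Building the SSSP Oracle}

Preprocessing adds the crude emulator to the spanner $S$ and applies stretch reduction. The result is a sparse emulator $H$ of $G$ with constant stretch and constant hopbound. We cannot use $G$ in place of $S$, because source detection would then need $mk$ words.

The accuracy lost to the spanner is regained during the query. We sample $\tilde O(nk)$ edges of $G$ and add them to $H$. Whatever the sample is, the resulting graph is $(O(1),O(1))$-shallow, so smooth distances on it cost $O(1)$ rounds. They respect every sampled edge, and hence almost every edge of $G$. We raise the sampling probability of the remaining edges and repeat. After a constant number of repetitions, the average of the computed functions is smooth on all of $G$.

\subsection{Comparison with Prior Work}

\paragraph{Comparison with~\cite{CQ26}.} Chang and Quek also begin with an emulator of polylogarithmic stretch. They obtain it from $O(\log\log n)$ nested skeleton graphs, at $O(\log\log n)$ rounds each. We contract once and let $M^*$ reduce the hopbound by local computation. Their passage from approximate to exact neighbourhoods takes $O(\log a+\log\log n)$ rounds. We settle for $(1+\xi)$-approximate neighbourhoods, which removes the second term and makes the step usable inside a query. The local exploration behind both versions is due to Bui et al.~\cite{BCC24}. The hierarchy in Lemma~\ref{lem:reduce} follows the Thorup--Zwick emulator~\cite{TZ06} and its analysis as a hopset~\cite{HP19,EN19}, which~\cite{DM24} also builds on.

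\paragraph{Comparison with~\cite{AHS25}.} The sample-and-reweight loop and its analysis are those of the streaming algorithm of Assadi, Hoppenworth and Sundaresan~\cite{AHS25}, in the tradition of Clarkson~\cite{Cla95}. As they point out, the loop needs a solution on the sample that obeys the triangle inequality on nearly all sampled edges. A streaming algorithm simply stores the sample and solves it exactly. Our sample fits on no machine, and Lemma~\ref{lem:smooth} takes the place of that exact computation.

\paragraph{Comparison with~\cite{RHM23}.} Rozho\v{n} et al.\ obtain smooth distances from logarithmically many successive calls to an approximation algorithm. We work through a constant number of vertex sets instead of logarithmically many distance scales. We use McShane's formula for Lipschitz extension~\cite{McS34}, with a slope that grows from level to level. Similar level-dependent penalties appear in~\cite{FL18,ASZ20}.

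\section{$(1+\eps)$-Approximate SSSP Oracles}\label{sec:oracle}

\subsection{Preprocessing}

\begin{lemma}\label{lem:pre}
In the model of Theorem~\ref{thm:tradeoff}, we can compute w.h.p., in $O(\log(n/L)+\log\log n)$ rounds, a sparse $a_0$-stretch $b_0$-hopbound emulator $H$ of $G$, where $a_0$ and $b_0$ are constants.
\end{lemma}
\begin{proof}
Let $H_0$ be the emulator of Lemma~\ref{lem:crude}, with stretch $a$. By Claim~\ref{clm:shallow}, the sparse graph $F=H_0\cup S$ is $(a,4)$-shallow, and $d_G\le d_F\le\sigma d_G$. Apply Lemma~\ref{lem:reduce} to $F$ with $\xi=1$ and call the result $H$. This takes $O(1+\log a)$ rounds, and $d_G\le d_H\le d_H^{(\beta)}\le 2d_F\le2\sigma d_G$.
\end{proof}

\subsection{Answering Queries}

\subsubsection{Algorithm Description}

Let $s$ be the source. Set $\xi=\eps/3$ and $T=\lceil 3a_0/(\delta\xi)\rceil$. A function $\pi$ \emph{violates} an edge $\{u,v\}\in E$ if $|\pi(u)-\pi(v)|>(1+\xi)\,\omega_G(u,v)$.

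Take $Q$ from Lemma~\ref{lem:smooth}, and let $\Pi$ be the set of functions from $V$ to the multiples of $1/Q$ in $[0,4a_0W]$. Then $\ln|\Pi|=O(n\log n)$. Put $K=k(\ln|\Pi|+n)=\tilde O(nk)$.

Each edge $e\in E$ has an \emph{importance} $I(e)$, initially $1$. We write $I(X)=\sum_{e\in X}I(e)$. For $\tau=1,\dots,T$, do the following.

\begin{description}
\item[Step 1: Sample Edges.] Put each $e\in E$ into $E_\tau$ independently with probability $\min\{1,K\,I(e)/I(E)\}$, rounded up to a multiple of $n^{-2}$.
\item[Step 2: Compute Smooth Distances.] Apply Lemma~\ref{lem:smooth} to $F_\tau=H\cup E_\tau$ and $s$, obtaining $\pi_\tau$.
\item[Step 3: Reweight.] Multiply $I(e)$ by $k$ for every edge $e$ that $\pi_\tau$ violates.
\end{description}

The answer is $\bar\pi=\frac1T\sum_{\tau=1}^T\pi_\tau$.

\subsubsection{Correctness}

\begin{lemma}\label{lem:sample}
With probability $1-O(n^{-5})$, the following hold in every iteration $\tau$: the graph $F_\tau$ is sparse, $\pi_\tau$ is $(1+\xi)$-smooth for $d_{F_\tau}$, and Step 3 at most doubles $I(E)$.
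\end{lemma}
\begin{proof}
Condition on the earlier iterations. The expected size of $E_\tau$ is at most $K+1$, so $|E_\tau|\le 2(K+1)$ except with probability $e^{-\Omega(n)}$. Then $F_\tau$ is sparse, and it is $(a_0,b_0)$-shallow by Claim~\ref{clm:shallow}. So Lemma~\ref{lem:smooth} applies.

Call $\pi\in\Pi$ \emph{bad} if the set $X$ of edges it violates has $I(X)>I(E)/k$. For a fixed bad $\pi$, the probability that $E_\tau$ misses $X$ is zero if some edge of $X$ is sampled surely. Otherwise it is at most $\exp(-K\,I(X)/I(E))\le e^{-n}/|\Pi|$. So, except with probability $e^{-n}$, every bad function violates an edge of $E_\tau$.

Now $0\le\pi_\tau(v)\le2d_H(s,v)\le4a_0W$, so $\pi_\tau\in\Pi$. By smoothness, $\pi_\tau$ violates no edge of $E_\tau$. Hence it is not bad, and Step 3 adds at most $(k-1)I(E)/k$ to $I(E)$. A union bound over the $T=O(1)$ iterations finishes the proof.
\end{proof}

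\begin{lemma}\label{lem:average}
If the events of Lemma~\ref{lem:sample} hold, then $\bar\pi$ is $(1+\eps)$-smooth for $d_G$ and $s$.
\end{lemma}
\begin{proof}
Each $\pi_\tau$ has $\pi_\tau(s)=0$ and $\pi_\tau\ge d_{F_\tau}(s,\cdot)\ge d_G(s,\cdot)$, and the average inherits both properties.

Suppose that $e=\{u,v\}\in E$ is violated in $j$ iterations. At the end, $k^j=I(e)\le I(E)\le 2^Tn^2\le n^3$, so $j\le3/\delta$. Even in those iterations,
\[
|\pi_\tau(u)-\pi_\tau(v)|\le(1+\xi)\,d_H(u,v)\le(1+\xi)\,a_0\,\omega_G(u,v).
\]
Therefore
\[
|\bar\pi(u)-\bar\pi(v)|\le(1+\xi)\Bigl(1+\frac{3a_0}{\delta T}\Bigr)\omega_G(u,v)\le(1+\xi)^2\,\omega_G(u,v)\le(1+\eps)\,\omega_G(u,v).
\]
Summing along shortest paths gives the inequality for all pairs.
\end{proof}

\paragraph{The Final Proof.}
\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
The oracle stores $G$ and the emulator $H$ of Lemma~\ref{lem:pre}. Only Lemma~\ref{lem:crude} uses $M^*$.

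In a query, Step 1 is a sum and a broadcast, and Step 3 is a look-up of two values per edge. Importances are at most $k^T=\poly(n)$. These steps thus take $O(1)$ rounds and $O(m+n)$ words. Step 2 takes $O(1)$ rounds and $\tilde O(nk^2)$ words. As $T=O(1)$, the query takes $O(1)$ rounds within the memory bound. By Lemmas~\ref{lem:sample} and~\ref{lem:average}, it succeeds for a fixed $s$ with probability $1-O(n^{-5})$.

A query consumes $O(1)$ random words per edge in Step 1, and $O(1)$ biased bits per vertex for the hitting sets inside Step 2. Their distribution does not depend on $s$. We draw them once, during preprocessing, and store them. By a union bound over the $n$ sources, w.h.p.\ all queries succeed with these bits. This proves Theorem~\ref{thm:tradeoff}, and $L=n$ gives Theorem~\ref{thm:main}.
\end{proof}

\section{Computing a Crude Emulator}\label{sec:crude}

We prove Lemma~\ref{lem:crude}. Let $\kappa=\lceil (n/L)\log^3n\rceil$, so that $\log\kappa=\Theta(\log(n/L)+\log\log n)$.

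If $\kappa>k$, then $\log n=O(\log\kappa)$. The edges at vertex $1$ form a $2W$-stretch $2$-hopbound emulator, since distinct vertices are at distance at least $1$. This already proves the lemma. So assume $\kappa\le k$.

\subsection{Algorithm Description}

\begin{description}
\item[Step 1: Get Exact $\kappa$-Nearest.] Let $N_\kappa(v)=\Top_\kappa(d_S(v,\cdot))$. A shortest path from $v$ to a member of $N_\kappa(v)$ stays inside $N_\kappa(v)$, so it has fewer than $\kappa$ edges. By~\eqref{eq:top}, Lemma~\ref{lem:double} with $w=\omega_S$, $j=\kappa$ and $\kappa\le h<2\kappa$ computes all these lists. The initial lists come from sorting the edges of $S$.

\item[Step 2: Choose Centres.] Use Lemma~\ref{lem:hit} to sample a set $Z$ that meets every $N_\kappa(v)$. W.h.p.\ $|Z|=\Theta(n\log n/\kappa)$, so $\sqrt n\le|Z|=O(L/\log^2n)$. Let $p(v)$ be the first vertex of $Z$ in $N_\kappa(v)$, and let $\rho(v)=d_S(v,p(v))=d_S(v,Z)$.

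\item[Step 3: Contract.] Form a graph $S_Z$ on $Z$. Each edge $\{u,v\}$ of $S$ with $p(u)\ne p(v)$ gives an edge $\{p(u),p(v)\}$ of weight $\rho(u)+\omega_S(u,v)+\rho(v)$. This graph is connected, has no more edges than $S$, and satisfies $d_{S_Z}\ge d_S$ on $Z$.

\item[Step 4: Sparsify.] Apply Lemma~\ref{lem:spanner} to $S_Z$ with $r=\lceil\log|Z|\rceil$. This gives an $O(\log^2n)$-spanner of $S_Z$ with $O(|Z|\log\log n)=o(L)$ edges. Send it to $M^*$.

\item[Step 5: Reduce the Hopbound.] The machine $M^*$ applies Lemma~\ref{lem:tz} to this spanner with the same $r$. The result $H_Z$ has $O(|Z|\log n)=o(L)$ edges and is an $O(\log^3n)$-stretch $2$-hopbound emulator of $S_Z$. Then $M^*$ sends $H_Z$ to the small machines.
\end{description}

The output $H_0$ consists of $H_Z$ and the edges $\{u,v\}$ of weight $d_S(u,v)$ for $v\in N_\kappa(u)\setminus\{u\}$.

\subsection{Correctness}

\begin{claim}\label{clm:contract}
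If $v\notin N_\kappa(u)$, then $\rho(u)+d_{S_Z}(p(u),p(v))+\rho(v)\le7\kappa\,d_S(u,v)$.
\end{claim}
\begin{proof}
Let $u=u_0,\dots,u_t=v$ be a shortest path in $S$, of length $\Delta$. Mapping it into $S_Z$ shows that the left side is at most $\Delta+2\sum_{j=0}^t\rho(u_j)$.

For $j\le t-\kappa$, more than $\kappa$ vertices lie within distance $d_S(u_j,u_{j+\kappa})$ of $u_j$, so $\rho(u_j)\le d_S(u_j,u_{j+\kappa})$. Each edge of the path is counted in at most $\kappa$ of these terms, so they sum to at most $\kappa\Delta$.

At most $\kappa$ indices remain. Since $v\notin N_\kappa(u)$, we have $\rho(u)\le\Delta$, and so $\rho(u_j)\le d_S(u_j,u)+\rho(u)\le2\Delta$. The total is at most $\Delta+2(\kappa\Delta+2\kappa\Delta)\le7\kappa\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
The graph $H_0$ has $O(nk)$ edges, and $d_{H_0}\ge d_S\ge d_G$. If $v\in N_\kappa(u)$, at most one edge of $H_0$ realises $d_S(u,v)$. Otherwise, go from $u$ to $p(u)$, cross at most two edges of $H_Z$ to $p(v)$, and go to $v$. By Claim~\ref{clm:contract}, this walk has length $O(\kappa\log^3n)\,d_S(u,v)$. As $d_S\le\sigma d_G$, the stretch is $a=O(\kappa\log^3n)$.

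Step 1 takes $O(\log\kappa)$ rounds, Step 4 takes $O(\log\log n)$ rounds, and the other steps take $O(1)$. Once $S$ is known, the total memory is $\tilde O(nk^2)$.
\end{proof}

\section{Stretch Reduction}\label{sec:reduce}

We prove Lemma~\ref{lem:reduce}. We first show how to improve the lists on one vertex set, and then apply this along a hierarchy of vertex sets.

\subsection{Improving the Lists}\label{sec:lists}

\paragraph{Notation.} Let $A\subseteq V$. Let $w$ be a symmetric function from $A\times A$ to the non-negative integers, bounded by $\poly(n)$, that vanishes exactly on the diagonal. Let $D$ be the shortest-path metric of the complete graph on $A$ with weights $w$, so $D\le w$. We call $w$ \emph{$a$-tight} if $w\le aD$.

Put $N(x)=\Top_k(w(x,\cdot))$, and let $r(x)$ be the largest value in $\Top_k(D(x,\cdot))$. We use three facts.
\begin{description}
\item[(R1)] $r(z)\ge r(x)-D(x,z)$. Indeed, the $D$-ball of radius $r(z)$ around $z$ lies in the ball of radius $r(z)+D(x,z)$ around $x$.
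\item[(R2)] If $w(x,y)<r(x)$, then $y\in N(x)$. Indeed, $y$ and all vertices preceding it have $D(x,\cdot)<r(x)$, and fewer than $k$ vertices do.
\item[(R3)] If $w$ is $a$-tight, all values in $N(x)$ are at most $a\,r(x)$. Indeed, all members of $\Top_k(D(x,\cdot))$ have $w(x,\cdot)\le a\,r(x)$.
\end{description}

Let $J_x$ be the graph formed by the edges $\{z,z'\}$ with $z\in N(x)$ and $z'\in N(z)$, weighted by $w$. Let $D_x(y)$ be the distance from $x$ to $y$ in $J_x$, with $D_x(x)=0$ and $D_x(y)=\infty$ outside $J_x$. The graph $J_x$ has at most $k^2$ edges. So, given the lists, look-ups and local computation yield all functions $D_x$ in $O(1)$ rounds with $O(nk^2)$ words.

\begin{claim}[after~\cite{BCC24}]\label{clm:local}
We always have $D_x(y)\ge D(x,y)$. If $w$ is $a$-tight and $a\,D(x,y)<r(x)$, then $y\in N(x)$ and $D_x(y)=D(x,y)$.
\end{claim}
\begin{proof}
The first statement holds because $J_x$ is a subgraph of the complete graph. For the second, take a shortest $x$--$y$ path in the complete graph. Each vertex $z$ on it has $w(x,z)\le a\,D(x,z)<r(x)$, so $z\in N(x)$ by (R2). If $z'$ follows $z$, then
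\[
w(z,z')\le D(x,y)-D(x,z)<r(x)-D(x,z)\le r(z)
\]
by (R1), so $z'\in N(z)$ by (R2). Hence the path lies in $J_x$.
\end{proof}

\begin{lemma}[Improved Lists]\label{lem:improve}
Let $w$ be $a$-tight with $a\le\poly(n)$, and fix a constant $\eta\in(0,1]$. From the lists $N(x)$ we can compute, in $O(1+\log a)$ rounds and with $O(nk^2)$ words, lists $\tilde N(x)\ni x$ of $\min\{k,|A|\}$ vertices with integer values $\tilde w(x,y)\ge D(x,y)$, such that for all $x,y\in A$:
\begin{description}
\item[(P1)] If $y\in\tilde N(x)$, then $\tilde w(x,y)\le(1+\eta)D(x,y)$.
\item[(P2)] If $y\notin\tilde N(x)$, then every value in $\tilde N(x)$ is at most $(1+\eta)D(x,y)$.
\end{description}
\end{lemma}
\begin{proof}
Define $w'(x,y)=\min\{w(x,y),D_x(y)\}$, so $w'\ge D$. On $N(x)$ we have $D_x\le w(x,\cdot)$. A vertex $y\notin N(x)$ with $w'(x,y)=w(x,y)$ is preceded under $w'(x,\cdot)$ by all $k$ members of $N(x)$. So $w'(x,\cdot)=D_x$ on $\Top_k(w'(x,\cdot))$, and by~\eqref{eq:top} this list equals $\Top_k(D_x)$, which we know.

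Let $j=\lceil a\ln(a/\eta)\rceil$, and let $h$ be the least power of two with $h\ge2j+2$. Put $\tilde w=w'^{(h)}$, so $\tilde w\ge D$. Lemma~\ref{lem:double} computes $\tilde N(x)=\Top_k(\tilde w(x,\cdot))$ in $O(1+\log a)$ rounds. We claim that
\begin{equation}\label{eq:near}
D(x,y)\le r(x)\quad\Longrightarrow\quad\tilde w(x,y)\le(1+\eta)D(x,y).
\end{equation}

Take a shortest $x$--$y$ path $P$ in the complete graph, and a vertex $z\ne y$ on it. By (R1), $r(z)\ge D(x,y)-D(x,z)=D(z,y)$. Walking from $z$ towards $y$, let $z'$ be the last vertex with $a\,D(z,z')<D(z,y)$; possibly $z'=z$. Then $z'\ne y$, so $z'$ has a successor $z''$ on $P$. Claim~\ref{clm:local} gives $w'(z,z')=D(z,z')$. Also $w'(z',z'')=D(z',z'')$, as this is an edge of $P$. So two hops of $w'$ follow $P$ exactly from $z$ to $z''$, and $D(z'',y)\le(1-1/a)D(z,y)$.

Starting from $x$, at most $j$ such double hops leave a remaining distance of at most $(\eta/a)D(x,y)$. By tightness, one more hop reaches $y$ at cost at most $\eta D(x,y)$. This proves~\eqref{eq:near}.

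If $D(x,y)\le r(x)$, then~\eqref{eq:near} gives both (P1) and (P2). Applying~\eqref{eq:near} to the members of $\Top_k(D(x,\cdot))$ shows that every value in $\tilde N(x)$ is at most $(1+\eta)r(x)$. This gives both properties when $D(x,y)>r(x)$.
\end{proof}

\subsection{Algorithm Description}

Let $q=\lceil8\ell/\xi\rceil$ and $\eta=1/q$. Set $F_0=F$, $A_0=V$, $\beta_0=b$ and $\beta_{i+1}=(2q+3)(\beta_i+1)$. Iteration $i=0,1,\dots$ is as follows.

\begin{description}
\item[Step 1: Detect Sources.] Let $w_i=d_{F_i}^{(\beta_i)}$. Compute $\Top_k(w_i(x,\cdot)|_{A_i})$ for all $x\in A_i$ by Lemma~\ref{lem:detect}.
\item[Step 2: Improve the Lists.] Apply Lemma~\ref{lem:improve} to the restriction of $w_i$ to $A_i$, whose shortest-path metric we call $D_i$. This gives lists $\tilde N_i(x)$ with values $\tilde w_i$.
\item[Step 3: Add Edges.] Obtain $F_{i+1}$ from $F_i$ by adding $\{x,y\}$ with weight $\tilde w_i(x,y)$, for all $x\in A_i$ and $y\in\tilde N_i(x)\setminus\{x\}$.
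\item[Step 4: Sample.] If $|A_i|>k$, use Lemma~\ref{lem:hit} to sample a set $A_{i+1}\subseteq A_i$ that meets every $\tilde N_i(x)$. Otherwise set $A_{i+1}=\emptyset$, output $F'=F_{i+1}$ and stop.
\end{description}

\subsection{Correctness}

We assume that all samplings succeed, which has probability $1-O(n^{-5})$. There are then at most $\ell$ iterations.

Write $d=d_F$. By induction $d_{F_i}=d$, because each new edge has weight $\tilde w_i\ge D_i\ge d$. Since $F_i\supseteq F$ and $\beta_i\ge b$, we have $w_i\le a\,d\le aD_i$ on $A_i$. So $w_i$ is $a$-tight there, as Step 2 requires. By (P1), new edges weigh at most $2a\,d\le\poly(n)$. Each iteration adds at most $nk$ edges, so every $F_i$ is sparse.

\begin{claim}\label{clm:chain}
For every $i$ for which $F_i$ is defined and all $u,v\in V$, there is a sequence $u=x_0,x_1,\dots,x_t=v$ with $x_1,\dots,x_{t-1}\in A_i$ and
\[
\sum_{j=1}^{t}d_{F_i}^{(\beta_i)}(x_{j-1},x_j)\le(1+2\eta)^{2i}\,d(u,v).
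\]
\end{claim}
\begin{proof}
For $i=0$, take a shortest path in $F$. Now suppose that we have a sequence for $i$, with sum $\Delta$. If $t\le2$, the sequence $(u,v)$ works for $i+1$, as $\beta_{i+1}\ge2\beta_i$. So let $t\ge3$. For $1\le j\le j'\le t-1$, let $\len(j,j')$ be the part of the sum between $x_j$ and $x_{j'}$. Then $D_i(x_j,x_{j'})\le\len(j,j')$.

\emph{Jumps.} Put $j_1=1$. Given $j_\tau$, let $j_{\tau+1}$ be the first index $j$ with $j_\tau<j\le t-1$ and $x_j\notin\tilde N_i(x_{j_\tau})$. If there is none, stop and put $R=\tau$.

For $\tau<R$, write $\len_\tau=\len(j_\tau,j_{\tau+1})$. The $\tau$th \emph{jump} goes from $x_{j_\tau}$ to $x_{j_{\tau+1}-1}$ by at most one new edge, and then to $x_{j_{\tau+1}}$ by a shortest walk of at most $\beta_i$ edges in $F_i$. By (P1), its length is at most $(1+\eta)\len_\tau$.

The list $\tilde N_i(x_{j_\tau})$ omits $x_{j_{\tau+1}}$, so $|A_i|>k$ and the list contains some $p_\tau\in A_{i+1}$. By (P2), $\tilde w_i(x_{j_\tau},p_\tau)\le(1+\eta)\len_\tau$.

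Form a walk in $F_{i+1}$ from the piece between $u$ and $x_1$, the $R-1$ jumps, at most one new edge from $x_{j_R}$ to $x_{t-1}$, and the piece between $x_{t-1}$ and $v$. By (P1), its length is at most $(1+\eta)\Delta$.

\emph{Detours.} Group the jumps into blocks of $q$ consecutive jumps, leaving fewer than $q$ at the end. In each block pick the jump $\tau$ with least $\len_\tau$, and insert the round trip $x_{j_\tau},p_\tau,x_{j_\tau}$ just before it. The chosen values $\len_\tau$ sum to at most $\Delta/q$. So the walk now has length at most $(1+\eta)(1+2\eta)\Delta\le(1+2\eta)^2\Delta$.

Cut the walk at the inserted visits to the vertices $p_\tau$. Each part contains at most $2q$ jumps, the two end pieces and three further edges. That is at most $2q(\beta_i+1)+2\beta_i+3\le\beta_{i+1}$ edges. Hence $u$, the cut points and $v$ form the required sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
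Let $i\le\ell$ be the index with $A_i=\emptyset$, so $F'=F_i$. The sequence of Claim~\ref{clm:chain} then has no interior vertex. With $\beta=\beta_\ell$,
\[
d_{F'}^{(\beta)}\le(1+2\eta)^{2\ell}d\le e^{\xi/2}d\le(1+\xi)d .
\]
Each of the at most $\ell$ iterations takes $O(\beta+\log a)$ rounds and $\tilde O(nk^2)$ words, and $\beta$ and $\ell$ are constants.
\end{proof}

\section{Smooth Distances}\label{sec:smooth}

We prove Lemma~\ref{lem:smooth}. Write $d=d_F$; smoothness always refers to $d$ and $s$. We start from the zero function on $\{s\}$ and pass to larger and larger vertex sets. Each passage first extends the function approximately, with an error at $x$ that is small compared with the radius of the list of $x$. It then restores smoothness by a minimisation over the whole set. Because the error is small, the minimiser lies where $x$ knows distances exactly.

\subsection{Algorithm Description}

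Let $\theta=1/\lceil6\ell/\xi\rceil$ and $\eta=\theta^2/24$.

\begin{description}
\item[Step 1: Reduce the Stretch.] Apply Lemma~\ref{lem:reduce} with accuracy $\eta$, and put $w=d_{F'}^{(\beta)}$. Then $d\le w\le(1+\eta)d$.

\item[Step 2: Build the Hierarchy.] Let $A_0=V$. Given $A_i\ni s$, compute the lists $\Top_k(w(x,\cdot)|_{A_i})$, $x\in A_i$, by Lemma~\ref{lem:detect}. If $|A_i|>k$, let $A_{i+1}$ consist of $s$ and a hitting set for these lists from Lemma~\ref{lem:hit}. Otherwise let $A_{i+1}=\{s\}$ and stop. In both cases every list contains a vertex of $A_{i+1}$.

\item[Step 3: Descend.] The zero function on the last set $\{s\}$ is $1$-smooth. Suppose that we have a $\lambda$-smooth function $\pi$ on $A'=A_{i+1}$, with $\lambda\ge1$. Let $A=A_i$, and take $D$, $N(x)$, $r(x)$ and $D_x$ as in Section~\ref{sec:lists} for the restriction of $w$ to $A$. With $\mu=(1+\theta)\lambda$ and $\nu=(1+\theta)\mu$, compute for all $x\in A$
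\[
f(x)=\min_{p\in A'}\bigl(\pi(p)+\mu\,w(p,x)\bigr),\qquad
\pi'(x)=\min_{y\in N(x)}\bigl(f(y)+\nu\,D_x(y)\bigr).
\]
Continue with $\pi'$ and $(1+\theta)^3\lambda$ in place of $\pi$ and $\lambda$, until $A_0$ is reached.
\end{description}

\subsection{Correctness}

Consider one passage from $A'$ to $A$. On $A$ we have $d\le D\le w\le(1+\eta)d$, so $w$ is $2$-tight there. For the analysis, define
\[
\rho(x)=d(x,A')\qquad\text{and}\qquad g(x)=\min_{p\in A'}\bigl(\pi(p)+\mu\,d(p,x)\bigr).
\]
By the triangle inequality, $|g(x)-g(y)|\le\mu\,d(x,y)$.

\begin{claim}\label{clm:error}
For all $x\in A$, we have $g(x)\le f(x)\le g(x)+\mu\theta\rho(x)/8$.
\end{claim}
\begin{proof}
The first inequality holds because $w\ge d$. Let $p$ attain $g(x)$, and let $p_0\in A'$ be nearest to $x$. As $\pi$ is $\lambda$-smooth,
\[
\pi(p)+\mu\,d(p,x)\le\pi(p_0)+\mu\rho(x)\le\pi(p)+\lambda\bigl(d(p,x)+\rho(x)\bigr)+\mu\rho(x).
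\]
So $\theta\lambda\,d(p,x)\le(\lambda+\mu)\rho(x)\le3\lambda\rho(x)$. Using the same $p$ in the definition of $f$,
\[
f(x)\le g(x)+\mu\eta\,d(p,x)\le g(x)+3\mu\eta\rho(x)/\theta=g(x)+\mu\theta\rho(x)/8.\qedhere
\]
\end{proof}

The next claim says that the local minimum defining $\pi'$ is also a global one.

\begin{claim}\label{clm:global}
For all $x\in A$, we have $\pi'(x)=\min_{y\in A}\bigl(f(y)+\nu D(x,y)\bigr)$.
\end{claim}
\begin{proof}
Since $D_x\ge D(x,\cdot)$, the left side is at least the right side. Let $y$ attain the minimum on the right. We compare $y$ with the candidate $x$ and use Claim~\ref{clm:error} twice:
\[
g(y)+\nu D(x,y)\le f(y)+\nu D(x,y)\le f(x)\le g(x)+\frac{\mu\theta\rho(x)}8\le g(y)+\mu D(x,y)+\frac{\mu\theta\rho(x)}8 .
\]
As $\nu-\mu=\mu\theta$, this gives $D(x,y)\le\rho(x)/8$.

The list $N(x)$ contains a vertex of $A'$, so $\rho(x)\le2r(x)$ by (R3). Hence $D(x,y)\le r(x)/4$. If $y\ne x$, then $2D(x,y)<r(x)$, and Claim~\ref{clm:local} gives $y\in N(x)$ and $D_x(y)=D(x,y)$. Both conclusions are trivial if $y=x$. So $y$ contributes the same value to $\pi'(x)$.
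\end{proof}

\begin{claim}\label{clm:smooth}
The function $\pi'$ is $(1+\theta)^3\lambda$-smooth on $A$.
\end{claim}
\begin{proof}
We use the formula of Claim~\ref{clm:global}. Since $\pi\ge d(s,\cdot)$, $\mu,\nu\ge1$ and $w,D\ge d$, the triangle inequality gives $f\ge d(s,\cdot)$ and then $\pi'\ge d(s,\cdot)$. Also $\pi'(s)\le f(s)\le\pi(s)=0$. Finally, $D$ is a metric on $A$, so for $x,x'\in A$,
\[
|\pi'(x)-\pi'(x')|\le\nu D(x,x')\le\nu(1+\eta)\,d(x,x')\le(1+\theta)^3\lambda\,d(x,x').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
With probability $1-O(n^{-5})$, Steps 1 and 2 succeed and there are at most $\ell$ passages. By Claim~\ref{clm:smooth}, the final function is smooth with parameter $(1+\theta)^{3\ell}\le e^{\xi/2}\le1+\xi$. Its values are integer combinations of the powers $(1+\theta)^j$ with $0\le j\le3\ell$, so we may take $Q=\theta^{-3\ell}$. The same holds for all intermediate values, which therefore fit in $O(1)$ words.

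Step 1 takes $O(1)$ rounds because $a$ is constant, and Step 2 takes $O(\beta\ell)$ rounds. In Step 3, we get $f$ from $\beta$ Bellman--Ford iterations on $F'$ with weights scaled by $\mu$, starting from the labels $\pi$ on $A'$ and $\infty$ elsewhere. To get $\pi'(x)$, one machine looks up $J_x$ and the values of $f$ on $N(x)$. All of this takes $O(1)$ rounds and $\tilde O(nk^2)$ words.
\end{proof}

\appendix

\section{List Tools}\label{app:lists}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
We compute the lists for $d_F^{(i)}$, $i=0,\dots,b$; the case $i=0$ is trivial. We have
\[
d_F^{(i+1)}(v,y)=\min_u\bigl(\omega_F(v,u)+d_F^{(i)}(u,y)\bigr),
\]
where $u$ ranges over $v$ and its neighbours. Let $y$ be in the new list of $v$, and let $u$ attain this minimum. Every vertex that precedes $y$ under $d_F^{(i)}(u,\cdot)$ also precedes $y$ under $d_F^{(i+1)}(v,\cdot)$. So $y$ is in the old list of $u$.

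By~\eqref{eq:top}, it suffices to copy each old list across each edge, add the edge weight, merge with the old list of $v$, keep the least value for each pair $(v,y)$, and keep the first $k$ entries for each $v$. This is a look-up followed by sorting $\tilde O(nk^2)$ items.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:double}]
We pass from $w^{(i)}$ to $w^{(2i)}$ in $O(1)$ rounds. Let $y\in\Top_j(w^{(2i)}(x,\cdot))$, and choose $z$ with $w^{(2i)}(x,y)=w^{(i)}(x,z)+w^{(i)}(z,y)$. As in the previous proof, $y$ is in the old list of $z$.

If $z'$ precedes $z$ under $w^{(i)}(x,\cdot)$, then
\[
w^{(2i)}(x,z')\le w^{(i)}(x,z')\le w^{(i)}(x,z)\le w^{(2i)}(x,y).
\]
Equality throughout forces $z=y$ and $z'<y$. In every case, $z'$ precedes $y$ under $w^{(2i)}(x,\cdot)$. So fewer than $j$ vertices precede $z$, and $z$ is in the old list of $x$.

By~\eqref{eq:top}, one machine can compute the new list of $x$ after looking up the old lists of the at most $j$ members of its old list.
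\end{proof}

\section{A Barrier to Fewer Rounds}\label{app:barrier}

Following $h$ edges from a given vertex in a graph of maximum degree two takes $O(\log h)$ rounds by pointer doubling. For $h=\Theta(\sqrt{\log N})$, where $N$ is the number of vertices, we know no faster method when the only large machine holds a $2^{-\Omega(\sqrt{\log N})}$ fraction of the input. The reduction below shows that constant-stretch SSSP in $o(\log\log n)$ heterogeneous rounds would give one. It is not a lower bound, and we do not know how to derive one from the 1-vs-2-cycles conjecture.

\begin{lemma}
Fix constants $\alpha\ge1$ and $\gamma\in(0,1)$. Suppose that $\alpha$-approximate distances from one source in unweighted graphs can be computed in $R(n)$ heterogeneous rounds with polynomial total memory, where $R$ is non-decreasing. Let $h=\lfloor\gamma\sqrt{\log_2N}/(4\alpha)\rfloor$. Then, in an $N$-vertex graph of maximum degree two, the vertices within $h$ hops of a given vertex $s$ can be found in $R(N)+O(1)$ rounds, by polynomially many machines of memory $O(N^\gamma)$ and one machine of memory $N/2^{\Omega(\sqrt{\log N})}$.
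\end{lemma}
\begin{proof}
Let $g=2^{\lceil\sqrt{\log_2N}\rceil}$, and merge the vertices in groups of $g$ consecutive IDs. The quotient graph has $n=\lceil N/g\rceil$ vertices and maximum degree at most $2g$. Run the assumed algorithm on it, from the group of $s$. Its large machine needs $\tilde O(N/g)$ words.

Mark the groups whose estimate is at most $\alpha h$. Merging does not increase distances, so every vertex within $h$ hops of $s$ lies in a marked group. Each marked group is within $\alpha h$ hops of the source in the quotient, so for large $N$ there are at most $(2g+1)^{\alpha h}\le N^{\gamma/2}$ of them. The at most $2gN^{\gamma/2}\le N^\gamma$ original edges at marked groups fit on one small machine, which finishes locally.
\end{proof}

\end{document}
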